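\documentclass[a4paper,11pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{babel,amsmath,amssymb,amsthm,setspace}
\usepackage[sort,comma]{natbib}
\usepackage[small,bf]{titlesec}
\titlelabel{\thetitle.\hspace{0.5em}}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\as}{\text{a.s.}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\renewcommand{\hat}{\widehat}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\bl}{\bar\lambda}
\newcommand{\bmu}{\bar\mu}
\newcommand{\hmu}{\hat\mu}
\newcommand{\simp}{\Delta}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{On aggregation of private information in prediction markets with arbitrary opponents}
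\author{Claude}
\date{Autonomous unpublished manuscript}

\onehalfspacing
\maketitle

\begin{abstract}
We consider a repeated prediction market in which several agents observe private signals and earlier market forecasts, while the other agents bet arbitrarily.
The number of betting sessions per round tends to infinity.
We show that the informed agents have non-randomized strategies which force the market forecasts to converge on average to the expectation given all the signals if and only if the information structure is separable in the sense of Ostrovsky.
They need no knowledge of the structure to achieve this.
When the sessions are sufficiently frequent and the informed agents' initial wealth is small, we find the minimax cumulative squared error over a long horizon $T$ up to constant factors.
For finite structures with two outcomes, it is of order $1$, $\sqrt T$ or $T$, with an explicit criterion for each case.
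With three outcomes, the order $T^{2/3}$ also occurs.
\end{abstract}

\section{Introduction}

The main reason to run a prediction market is that the relevant information is divided among many people and none of them has all of it.
One hopes that prices will put the pieces together, even though some participants bet irrationally and some may try to distort the result.

\cite{BSZ24} proposed a repeated betting market whose forecasts converge to the true conditional expectations under no assumptions on the behavior of all agents but one; see also \cite{ST26}.
The remaining agent, however, must already make asymptotically correct forecasts.
As those authors point out, their result does not show that a market can improve on its participants.

This paper determines when, and how fast, the same market finds a correct forecast which cannot be computed from any single agent's signal.
There are $K$ informed agents.
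Each sees her own signal and the forecasts produced in earlier betting sessions.
Their opponents may have any information, use any strategies and own almost all the wealth.
We measure the squared distance between the market forecast and the expectation given all $K$ signals, average it over the sessions of a round, and sum over $T$ rounds.

There are three main results.
First, if the number $k_t$ of sessions in round $t$ tends to infinity, then an error $o(T)$ can be guaranteed precisely when the information structure is \emph{separable}.
In that case it is guaranteed by strategies that use no knowledge of the structure and no coordination.
Second, suppose $\sum_t 1/k_t<\infty$ and each informed agent starts with a small share $e^{-L}$ of the total wealth.
Then the minimax expected error for $T\ge L$ is of order $L\Phi(T/L)$, where $\Phi$ is an explicit function comparing the joint and the individual predictive power of the signals.
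Third, for finite structures, $\Phi(x)$ is of order $x^\alpha$ with a rational $\alpha\in\{0\}\cup[1/2,1]$, and for binary events $\alpha\in\{0,1/2,1\}$.
For example, conditionally independent finite-valued signals about a binary event give $\alpha=0$ when different signal profiles have different posteriors, while two binary signals of equal quality give $\alpha=1/2$.
The impossibility statements concern informed agents who do not use secret randomization.

The closest earlier work is that of \cite{Ostrovsky12}, who builds on \cite{DS98,DS99}; see also \cite{FFPS05} for myopic traders and Boolean securities.
Ostrovsky showed that separable securities aggregate information in every equilibrium of a market of rational traders with a common prior, and that non-separable ones may fail to do so.
The notion of separability and its dual form come from these papers.
What is new here is that the same condition decides the question without equilibrium or a common prior, against arbitrary opponents, and that the optimal rate of aggregation can be found for every structure.

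Two other lines of research are related.
\cite{BLP12,KPSS14,BG19,DM20} study how wealth dynamics combine exogenously given beliefs, and \cite{MS03} study selection among asymmetrically informed traders in equilibrium.
In the theory of agreement protocols, \cite{FNW23} and \cite{CGG25,CGG26} show that an exchange of forecasts leads to agreement and, under substitutability or weak learning conditions, to accuracy.
The last two papers dispense with priors, but the parties follow the protocol and receive each other's messages.
In our model, the only channel is a price which the opponents may control.

Section~\ref{sec:model} introduces the model.
Section~\ref{sec:main} contains the main results, first for general and then for finite information structures.
Section~\ref{sec:extended} shows that, for finite structures, agents who do not know the structure lose at most a logarithmic factor in the rate.

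\section{The model}
\label{sec:model}

Fix a probability space with a filtration $(\F_t)_{t\ge0}$.
In round $t=0,1,\dots$, agents $m=1,\dots,M$ bet on the components of an $\F_{t+1}$-measurable random vector $X_{t+1}$ with values in the simplex $\simp^N=\{x\in\R^N_+ : x^1+\ldots+x^N=1\}$.
By $\|\cdot\|$ we denote the Euclidean norm.
Note that $\|x-y\|^2\le2$ on $\simp^N$.

An \emph{information structure} is a pair $(S,\mu)$.
Here $S$ is a closed subset of a product $A_1\times\dots\times A_K$ of compact metric spaces, and $\mu\colon S\to\simp^N$ is a continuous non-constant function with $\mu^n(s)\ge\epsilon>0$ for all $n$ and $s$.
The \emph{state} in round $t$ is an $\F_t$-measurable element $s_t=(s_t^1,\dots,s_t^K)$ of $S$ such that
\begin{equation}
\label{mu}
\E(X_{t+1}\mid\F_t)=\mu(s_t).
\end{equation}
Nothing else is assumed about the law of the states and the outcomes.
Agents $i=1,\dots,K$ are called \emph{informed}, and $s_t^i$ is the signal of agent $i$.
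The other $M-K\ge0$ agents are called \emph{opponents}.

The betting mechanism is that of \citet[Section~4]{BSZ24}, with the stakes debited in equal portions.
Round $t$ consists of a non-random number $k_t$ of sessions.
Agent $m$ stakes a fraction $\nu_t^m\in[0,1]$ of her wealth $W_t^m$.
In session $j$, the share $1/k_t$ of this stake is divided among the components of $X_{t+1}$ in proportions $\lambda^m_{t,j}\in\simp^N$.
All these variables are $\F_t$-measurable.
Each session has its own pool, and its \emph{market forecast} is
\[
\bl_{t,j}=\frac{\sum_m\nu_t^mW_t^m\lambda^m_{t,j}}{\sum_m\nu_t^mW_t^m},\qquad j=1,\dots,k_t.
\]
The wealth evolves according to the equation
\begin{equation}
\label{capital}
W_{t+1}^m=W_t^m\Biggl(1-\nu_t^m+\frac{\nu_t^m}{k_t}\sum_{j=1}^{k_t}\sum_{n=1}^N X_{t+1}^n\frac{\lambda^{mn}_{t,j}}{\bl^n_{t,j}}\Biggr).
\end{equation}
The initial wealth of every agent is positive and non-random.
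The total wealth does not change, and we normalize it to $1$.

\begin{definition}
A \emph{strategy} of an informed agent $i$ is a collection of non-random Borel functions of the following kind.
They determine $\nu_t^i$ from $s_t^i$ and the record of the completed rounds (initial wealth, states, outcomes and all bets), and they determine $\lambda^i_{t,j}$ from the same data and $\bl_{t,1},\dots,\bl_{t,j-1}$.

Given strategies of the informed agents, a \emph{play} is any choice of the filtered probability space, of states and outcomes satisfying \eqref{mu}, of $M$ and the initial wealth, and of adapted bets of the opponents, such that the denominators above do not vanish.
An agent \emph{survives} in a play if $\liminf_{t\to\infty}W_t^m>0$ a.s.\ \citep[cf.][]{AES13}.
\end{definition}

We put
\[
\Err_T=\sum_{t=0}^{T-1}\frac1{k_t}\sum_{j=1}^{k_t}\|\bl_{t,j}-\mu(s_t)\|^2,
\qquad
\kappa_T=\sum_{t=0}^{T-1}\frac1{k_t}.
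\]
The \emph{cumulative error} $\Err_T$ is the integral error studied by \cite{BSZ24}.

Our positive results use strategies of a simple form.
A \emph{rule} of agent $i$ is a continuous function $f\colon\simp^N\times A_i\to\simp^N$ with strictly positive components.
To follow the rule $f$ in round $t$ means to choose
\[
\nu_t=1,\qquad \lambda_{t,j}=f(\bl_{t,j-1},s_t^i),\qquad\text{where }\bl_{t,0}:=(1/N,\dots,1/N).
\]
For given forecasts, payoffs are linear in the amounts bet.
An agent may therefore divide her wealth into countably many \emph{accounts} and manage them separately.
The wealth of each account obeys \eqref{capital} and does not exceed $1$.

\begin{definition}
A strategy of agent $i$ is \emph{universal} if she keeps a positive part of her initial wealth in cash forever and divides the rest among accounts with positive initial wealth, each following a fixed rule, where these rules are uniformly dense in the set of all her rules.
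\end{definition}

Such a strategy exists because the set of rules has a countable dense subset.
It uses only the agent's own signals, the forecasts and the outcomes, and it does not depend on $K$, $S$ or $\mu$.
The idea of spreading wealth over a family of rules comes from universal portfolio theory \citep{CO96}.

Next we define the characteristics of an information structure.
For a probability distribution $P$ on $S$, let $\bmu=\bmu(P)=\E_P\mu$ and $\hmu_i=\E_P(\mu\mid s^i)$, and put
\[
V(P)=\E_P\|\mu-\bmu\|^2,\qquad D(P)=\frac1K\sum_{i=1}^K\E_P\|\hmu_i-\bmu\|^2.
\]
Thus $V$ is the variance explained by all the signals together, and $D$ is the average variance explained by one signal.
We have $0\le D\le V\le1$.
Let
\[
V_*=\sup\{V(P): D(P)=0\},\qquad \Phi(x)=\sup_P\frac{V(P)}{D(P)+1/x},\quad x>0.
\]
The function $\Phi$ is positive and non-decreasing.
Its role will be similar to that of the modulus of continuity in minimax estimation \citep{DL91}.

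\begin{definition}
The structure is \emph{separable} if $V_*=0$, i.e.\ $D(P)=0$ implies that $\mu$ is $P$-a.s.\ constant.
\end{definition}

For finite $S$ and $N=2$, this is the definition of \cite{Ostrovsky12} applied to the security $\mu^1$.

\begin{proposition}
\label{prop}
The supremum defining $V_*$ is attained, and $\Phi(x)/x\to V_*$ as $x\to\infty$.
\end{proposition}

\begin{proof}
The ratio $\Phi(x)/x=\sup_P V/(1+xD)$ decreases to a limit $c\ge V_*$.
The case $c=0$ is trivial.
If $c>0$, take $P_r$ with $V(P_r)/(1+rD(P_r))\to c$.
Then $D(P_r)\to0$, and a weak limit point $P$ of $P_r$ satisfies $V(P)\ge c$.
For every continuous $g\colon A_i\to\R$,
\[
\bigl\|\E_{P_r}\bigl[g(s^i)(\mu-\bmu(P_r))\bigr]\bigr\|\le\sup|g|\sqrt{KD(P_r)}\to0.
\]
Hence $\E_P[g(s^i)(\mu-\bmu(P))]=0$ for all $i$ and $g$, so $D(P)=0$ and $V_*\ge V(P)\ge c$.
\end{proof}

\begin{remark}
\label{examples}
Here are some examples.
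If $K=1$, the informed agent knows $\mu(s_t)$, as in \cite{BSZ24}.
Then $D=V$ and $\Phi\le1$.

Let $N=2$ and $\mu^1(s)=g(\ell_1(s^1)+\ldots+\ell_K(s^K))$, where $\ell_i$ are continuous and $g$ is non-decreasing and Lipschitz.
This covers conditionally independent signals about an event, with log-likelihood ratios $\ell_i$ and a logistic function $g$.
With constants that do not depend on $P$,
\[
\mathrm{Var}_P\,\mu^1\le C\,\mathrm{Cov}_P\Bigl(\mu^1,\sum_i\ell_i\Bigr)=C\sum_i\mathrm{Cov}_P(\hmu_i^1,\ell_i)\le C'\sqrt{D(P)}.
\]
So the structure is separable and $\Phi(x)=O(\sqrt x)$.

If $S=\{0,1\}^2$ and $\mu$ depends only on the parity of $s^1+s^2$, then the uniform distribution has $D=0<V$, and the structure is not separable.
\end{remark}

\section{Main results}
\label{sec:main}

\subsection{The general case}

Put $w_0=\epsilon^2/(64K^6)$.
The first theorem gives the exact long-run error that can be guaranteed.

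\begin{theorem}
\label{th1}
Suppose $k_t\to\infty$.

1) If all informed agents use universal strategies, then in every play they survive and
\[
\limsup_{T\to\infty}\frac{\Err_T}{T}\le V_*\ \as
\]

2) For any strategies of the informed agents, there is a play in which $\Err_T/T\to V_*$ with probability at least $1/2$.

In particular, the informed agents can ensure that $\Err_T/T\to0$ a.s.\ in every play if and only if the information structure is separable.
\end{theorem}

The second theorem gives the rate.
Define
\[
R(T,w)=\inf\sup\E\,\Err_T,
\]
where the infimum is over the strategies of the informed agents, and the supremum is over the plays in which each of them has initial wealth $w$.
Here the strategies may depend on $(S,\mu)$, $T$ and $w$.

\begin{theorem}
\label{th2}
1) Let $0<w\le w_0$ and $L=\ln(1/w)$. For all $T\ge1$,
\[
\frac{\epsilon}{4K}\,L\,\Phi(T/L)\le R(T,w)\le\bigl(4L+2\kappa_T\ln(eN)\bigr)\bigl(1+\Phi(T/L)\bigr).
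\]
In particular, if $\kappa_\infty<\infty$, then $R(T,w)\asymp L\,\Phi(T/L)$ uniformly in $w\le w_0$ and $T\ge L$.

2) Let $\kappa_\infty<\infty$.
The informed agents have strategies such that $\Err_\infty<\infty$ a.s.\ in every play if and only if $\Phi$ is bounded, i.e.\ $V\le CD$ for some constant $C$.
In this case the strategies can be chosen so that $\nu_t^i\equiv1$ and all informed agents survive in every play.
\end{theorem}

The proofs rely on three lemmas.
The first one constructs rules which, taken together, profit from any wrong forecast $v$ in any state, although a single rule may lose.

\begin{lemma}
\label{rules}
Let $x>0$, $\beta\ge1+\Phi(x)$ and $\delta>1/(2x)$.
There exist rules $f_1,\dots,f_K$ such that
\begin{equation}
\label{key}
\frac1K\sum_{i=1}^K\sum_{n=1}^N\frac{\mu^n(s)v^n}{f_i^n(v,s^i)}+\frac{\|\mu(s)-v\|^2}{2\beta}<1+\delta
\qquad\text{for all }s\in S,\ v\in\simp^N.
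\end{equation}
\end{lemma}

\begin{proof}
For $f=(f_1,\dots,f_K)$ and a distribution $Q$ on $S\times\simp^N$, let $H(f,Q)$ be the integral of the left-hand side of \eqref{key} with respect to $Q$.
The function $H$ is convex in $f$ on a convex set, and it is affine and continuous in $Q$ on a weakly compact convex set.
Under these conditions, the minimax theorem of \cite{Fan53} gives $\inf_f\max_QH=\max_Q\inf_fH$.
So it is enough to show that $\inf_fH(f,Q)\le1+1/(2x)$ for every $Q$.

Fix $Q$ and define the following Borel functions of $(v,s^i)$:
\[
m_i=\E_Q(\mu\mid v,s^i),\qquad \rho_i=\sum_n\sqrt{m_i^nv^n}>0,\qquad
g_i^n=(1-\eta)\frac{\sqrt{m_i^nv^n}}{\rho_i}+\frac\eta N,
\]
where $\eta\in(0,1)$. Then
\[
\E_Q\sum_n\frac{\mu^nv^n}{g_i^n}=\E_Q\sum_n\frac{m_i^nv^n}{g_i^n}\le\frac{\E_Q\rho_i^2}{1-\eta}.
\]
The function $g_i$ takes values in the convex compact set $\{\lambda\in\simp^N:\min_n\lambda^n\ge\eta/N\}$, so it is a $Q$-a.s.\ limit of continuous functions with values in this set.
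Using dominated convergence and letting $\eta\to0$, we get
\begin{equation}
\label{infH}
\inf_fH(f,Q)\le\frac1K\sum_i\E_Q\rho_i^2+\frac{\E_Q\|\mu-v\|^2}{2\beta}.
\end{equation}

By the Cauchy--Schwarz inequality, $(\sum_n|m_i^n-v^n|)^2\le(2-2\rho_i)(2+2\rho_i)$.
The components of $m_i-v$ sum to zero, so the left-hand side is at least $2\|m_i-v\|^2$. Therefore
\begin{equation}
\label{hellinger}
\rho_i^2\le1-\tfrac12\|m_i-v\|^2.
\end{equation}
Let $P_v$ be the conditional distribution of $s$ given $v$ under $Q$.
For almost every $v$, we have $m_i=\E_{P_v}(\mu\mid s^i)$.
Since $V\le\Phi(x)(D+1/x)$ and $\beta\ge1+\Phi(x)$,
\begin{multline*}
\E_{P_v}\|\mu-v\|^2=V(P_v)+\|\bmu(P_v)-v\|^2\\
\le\beta\Bigl(D(P_v)+\|\bmu(P_v)-v\|^2+\frac1x\Bigr)
=\beta\Bigl(\frac1K\sum_i\E_{P_v}\|m_i-v\|^2+\frac1x\Bigr).
\end{multline*}
Integrate this over $v$ and substitute it, together with \eqref{hellinger}, into \eqref{infH}.
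This yields the required bound.
\end{proof}

A rule responds to the previous forecast but is paid according to the current one, which the opponents can move.
The next lemma shows that this delay costs only $O(1/k_t)$ per round, however the forecasts move.

\begin{lemma}
\label{super}
Suppose each informed agent $i$ has an account with wealth $Y_t^i$, $Y_0^i>0$.
Suppose that in round $t$ these accounts follow non-random rules satisfying \eqref{key} with constants $\beta\ge1$ and $\delta_t$.
Then in every play
\[
Z_T=(Y_T^1\cdots Y_T^K)^{-1/K}\exp\Biggl(\frac{\Err_T}{2\beta}-\sum_{t<T}\delta_t-\kappa_T\ln(eN)\Biggr)
\]
is a positive supermartingale. In particular, $\sup_TZ_T<\infty$ a.s., and
\begin{equation}
\label{error-bound}
\Err_T\le2\beta\Bigl(\ln Z_T+\sum_{t<T}\delta_t+\kappa_T\ln(eN)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and write $k=k_t$, $X=X_{t+1}$, $p_j=\bl_{t,j}$ and $\lambda_j^i=f_i(p_{j-1},s_t^i)$.
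By \eqref{capital} and the concavity of the logarithm,
\[
\ln\frac{Y_{t+1}^i}{Y_t^i}\ge\frac1k\sum_{j=1}^k\sum_nX^n\ln\frac{\lambda_j^{in}}{p_j^n}
=\frac1k\sum_{j=1}^k\sum_nX^n\ln\frac{\lambda_j^{in}}{p_{j-1}^n}+\frac1k\sum_nX^n\ln\frac{p_0^n}{p_k^n}.
\]
The last term is at least $-(\ln N)/k$, because $p_0^n=1/N$ and $p_k^n\le1$.
Average over $i$ and apply Jensen's inequality with the weights $X^n/(Kk)$:
\[
\prod_i\biggl(\frac{Y_{t+1}^i}{Y_t^i}\biggr)^{-1/K}\le\frac{N^{1/k}}{Kk}\sum_{i,j,n}X^n\frac{p_{j-1}^n}{\lambda_j^{in}}.
\]
By \eqref{mu} and \eqref{key}, the conditional expectation of the right-hand side given $\F_t$ is at most
\[
N^{1/k}\Biggl(1+\delta_t-\frac1{2\beta k}\sum_{j=0}^{k-1}\|\mu(s_t)-p_j\|^2\Biggr)
\le N^{1/k}\exp\Bigl(\delta_t-\frac{\Err_{t+1}-\Err_t}{2\beta}+\frac1k\Bigr),
\]
where we used $\|\mu(s_t)-p_k\|^2\le2$ and $\beta\ge1$.
Since $\Err_{t+1}$ is $\F_t$-measurable, $\E(Z_{t+1}\mid\F_t)\le Z_t$.
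Inequality \eqref{error-bound} follows from $Y_T^i\le1$.
\end{proof}

The last lemma shows how long the opponents can keep the forecast uninformative.
Each opponent in its proof has only the information of one informed agent.

\begin{lemma}
\label{block}
Let $P_0,P_1,\dots$ be distributions on $S$.
Suppose the informed agents use arbitrary strategies and each has initial wealth $w\le\epsilon/(2K)$.
Then there exist a play with independent states $s_t\sim P_t$ and a random time $\tau\le\infty$ with the following properties: $\bl_{t,j}=\bmu(P_t)$ for all $t<\tau$ and all $j$, the event $\{\tau>t\}$ is independent of $s_t$, and
\begin{equation}
\label{tau}
\P(\tau\le T)\le\sqrt{\frac{2K^3w}{\epsilon}}\,\exp\Biggl(\frac K{2\epsilon}\sum_{t<T}D(P_t)\Biggr),\qquad T=0,1,\dots
\end{equation}
\end{lemma}

\begin{proof}
Let the pairs $(s_t,X_{t+1})$ be independent, with $s_t\sim P_t$.
Given $s_t$, let $X_{t+1}$ equal the $n$-th vertex of $\simp^N$ with probability $\mu^n(s_t)$.
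Put $\mathcal G_t=\sigma(s_u,X_{u+1}:u<t)$, $\F_t=\mathcal G_t\vee\sigma(s_t)$ and $v_t=\bmu(P_t)$.
To each informed agent $i$, assign an opponent $K+i$ with initial wealth $1/K-w$.
Let $\tau$ be the first time $t$ at which $\max_{i\le K}W_t^i>\epsilon/(2K)$.

For $t<\tau$, opponent $K+i$ computes the bets $\nu_t^i$, $\lambda_{t,j}^i$ which agent $i$ makes when the earlier forecasts of the round equal $v_t$, and chooses
\[
\nu_t^{K+i}=1,\qquad\lambda_{t,j}^{K+i}=v_t+\frac{\nu_t^iW_t^i}{W_t^{K+i}}\,(v_t-\lambda_{t,j}^i).
\]
Assume inductively that $W_t^i+W_t^{K+i}=1/K$.
Then the fraction in this formula is at most $\epsilon\le\min_n v_t^n$, so $\lambda_{t,j}^{K+i}\in\simp^N$.
The total bet of each pair is proportional to $v_t$.
Hence $\bl_{t,j}=v_t$ for all $j$, and the total wealth of each pair remains $1/K$.
Also, $W_{t+1}^i\le W_t^i/\epsilon\le1/(2K)$, so the opponents have positive wealth at time $\tau$.
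From that time on, let them stake half of their wealth in equal proportions.
This keeps all the denominators positive.
Note that $\{\tau>t\}\in\mathcal G_t$.

On $\{\tau>t\}$, we have $W_{t+1}^i/W_t^i=\sum_nX_{t+1}^na^n/v_t^n$, where
\[
a=(1-\nu_t^i)v_t+\frac{\nu_t^i}{k_t}\sum_j\lambda_{t,j}^i\in\simp^N
\]
is measurable with respect to $\mathcal G_t\vee\sigma(s_t^i)$.
Given this $\sigma$-algebra, $X_{t+1}$ is the $n$-th vertex with probability $\hmu_i^n$, computed under $P_t$.
By the Cauchy--Schwarz inequality, the corresponding conditional expectation of $(W_{t+1}^i/W_t^i)^{1/2}$ is
\[
\sum_n\hmu_i^n\sqrt{\frac{a^n}{v_t^n}}
\le\Biggl(\sum_n\frac{(\hmu_i^n)^2}{v_t^n}\Biggr)^{1/2}
=\Biggl(1+\sum_n\frac{(\hmu_i^n-v_t^n)^2}{v_t^n}\Biggr)^{1/2}
\le1+\frac{\|\hmu_i-v_t\|^2}{2\epsilon}.
\]
The average of the right-hand side over $s_t^i$ is at most $\exp(KD(P_t)/(2\epsilon))$. Therefore
\[
\E\sum_{i=1}^K\sqrt{W^i_{T\wedge\tau}}\le K\sqrt w\,\exp\Biggl(\frac K{2\epsilon}\sum_{t<T}D(P_t)\Biggr).
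\]
On $\{\tau\le T\}$, the sum on the left exceeds $\sqrt{\epsilon/(2K)}$, so \eqref{tau} follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
1) The agents survive because of their cash holdings.
Fix $x>0$, $\beta=1+\Phi(x)$ and $\delta>1/(2x)$, and take the rules from Lemma~\ref{rules}.
By compactness, their components are bounded away from zero, and \eqref{key} holds with a uniform margin.
Thus \eqref{key} remains true for all sufficiently close rules, in particular for the rules of some accounts of the universal strategies.
Since $\kappa_T/T\to0$, Lemma~\ref{super} gives $\limsup_T\Err_T/T\le2\beta\delta$ a.s.
Now let $\delta\downarrow1/(2x)$ and then $x\to\infty$ along sequences, and apply Proposition~\ref{prop}.

\medskip
2) Take $P$ with $D(P)=0$ and $V(P)=V_*$, and apply Lemma~\ref{block} with $P_t\equiv P$ and $w=w_0$.
Then $\P(\tau=\infty)\ge1/2$.
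On this event, $\Err_T=\sum_{t<T}\|\mu(s_t)-\bmu(P)\|^2$, and the claim follows from the strong law of large numbers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
1) For the upper bound, let the informed agents follow, with all their wealth, the rules from Lemma~\ref{rules} for $x=T/L$, $\beta=1+\Phi(x)$ and $\delta=1/x$.
Take the expectation in \eqref{error-bound} and use that $\E\ln Z_T\le\ln Z_0=L$ and $T\delta=L$.

For the lower bound, fix $P$, write $V=V(P)$ and $D=D(P)$, and apply Lemma~\ref{block} with $P_t\equiv P$.
If $tD\le\epsilon L/(2K)$, then $\P(\tau\le t)\le(2K^3/\epsilon)^{1/2}w^{1/4}\le1/2$.
Since $\{\tau>t\}$ is independent of $s_t$,
\[
\E\,\Err_T\ge V\sum_{t<T}\P(\tau>t)\ge\frac V2\min\Bigl(T,\frac{\epsilon L}{2KD}\Bigr)\ge\frac{\epsilon}{4K}\cdot\frac{LV}{D+L/T}.
\]
It remains to take the supremum over $P$.
The two bounds have the same order when $\kappa_\infty<\infty$ and $T\ge L$, because $L>1$ and $\Phi(T/L)\ge\Phi(1)>0$.

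\medskip
2) Suppose $\Phi$ is bounded.
In round $t$, let the informed agents follow, with all their wealth, the rules from Lemma~\ref{rules} for $x=2^t$, $\delta_t=2^{-t}$ and $\beta=1+\sup\Phi$.
Then \eqref{error-bound} gives $\Err_\infty<\infty$ a.s.
The a.s.\ boundedness of $Z$ also shows that $\inf_TW_T^1\cdots W_T^K>0$.
Each factor is at most $1$, so every informed agent survives.

Suppose $\Phi$ is unbounded.
For each $r\ge1$, there is a distribution $Q_r$ with $V(Q_r)>2^rD(Q_r)$.
Form a sequence $P_t$ by repeating each $Q_r$ successively $\lceil1/V(Q_r)\rceil\le2/V(Q_r)$ times.
Then $\sum_tD(P_t)\le2$ and $\sum_tV(P_t)=\infty$.
For small $w$, Lemma~\ref{block} gives $\P(\tau=\infty)\ge1/2$.
On this event, $\Err_\infty=\sum_t\|\mu(s_t)-\bmu(P_t)\|^2$.
This series of independent, non-negative and uniformly bounded variables has infinite expectation, so it diverges a.s.
\end{proof}

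\begin{remark}
If the number of sessions is a constant $k$, the proof of Theorem~\ref{th1} with $x=k$ shows that universal strategies guarantee
\[
\limsup_{T\to\infty}\frac{\Err_T}{T}\le\bigl(1+2\ln(eN)\bigr)\frac{1+\Phi(k)}{k}\ \as
\]
For a separable structure, this bound tends to zero as $k\to\infty$.
All our results concern averages over sessions.
They make no claim about the forecast in a particular session, such as the last one.
\end{remark}

\subsection{The finite case}

Now suppose that the sets $A_i$ are finite.
We determine which orders of growth $\Phi$ can have.
For a distribution $P$ on $S$, a vector $v$ and a signal $a\in A_i$, put
\[
P_{ia}=P(s^i=a),\qquad b_{ia}(P,v)=\sum_{s:\,s^i=a}P(s)(\mu(s)-v).
\]
With the convention $0/0=0$, for every $v$ we have
\begin{equation}
\label{D-finite}
KD(P)=\sum_{i,a}\frac{\|b_{ia}(P,\bmu)\|^2}{P_{ia}}\le\sum_{i,a}\frac{\|b_{ia}(P,v)\|^2}{P_{ia}}.
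\end{equation}
Each term of the first sum is at most $2P_{ia}$, so $D$ is continuous.

\begin{definition}
A pair $(i,a)$ \emph{refutes} a value $v\in\mu(S)$ if $\mu(s)\neq v$ for all states with $s^i=a$.
The value $v$ is \emph{testable} if for every distribution $Q$ concentrated on $\{s:\mu(s)\ne v\}$ there is a pair $(i,a)$ which refutes $v$ and satisfies $b_{ia}(Q,v)\neq0$.
\end{definition}

Think of $Q$ as the distribution of the states in which the market quotes $v$ wrongly.
Testability says that some agent then has a favorable bet at a signal which proves that the quote is wrong.
She never needs to make this bet when the quote is right.

\begin{theorem}
\label{th3}
Let the sets $A_i$ be finite.

1) There is a rational number $\alpha\in\{0\}\cup[1/2,1]$ such that $\Phi(x)\asymp x^\alpha$ for $x\ge1$.
Hence, if $\kappa_\infty<\infty$,
\[
R(T,w)\asymp T^\alpha\bigl(\ln(1/w)\bigr)^{1-\alpha}\qquad\text{for }w\le w_0,\ T\ge\ln(1/w).
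\]
We have $\alpha=1$ if and only if the structure is not separable.
We have $\alpha=0$ if and only if it is separable and all values of $\mu$ are testable.

2) If $N=2$, then $\alpha\in\{0,1/2,1\}$.
If, moreover, the structure is separable and $\mu$ is injective, then $\alpha=0$.

3) There is a structure with $N=3$, $K=2$ and six states for which $\alpha=2/3$.
\end{theorem}

\begin{proof}
By $c$ and $C$ we denote positive constants that depend only on the structure and may change from line to line.

1) The functions $V$ and $D$ are semi-algebraic, and so is $\Phi$ by the Tarski--Seidenberg theorem.
A positive semi-algebraic function of one variable has a Puiseux expansion at infinity, so it is equivalent to $cx^\alpha$ with a rational $\alpha$ \citep[see][Chapters~2--3]{BPR06}.
Since $\Phi(1)\le\Phi(x)\le x$ for $x\ge1$, we have $\alpha\in[0,1]$.
By Proposition~\ref{prop}, $\alpha=1$ exactly when $V_*>0$.

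Suppose a value $v$ is not testable, and let $Q$ be a distribution for which the definition fails.
Put $P=(1-q)U+qQ$, where $U$ is uniform on $\{\mu=v\}$ and $0<q\le1/2$.
Then $V(P)\ge cq$ and $b_{ia}(P,v)=qb_{ia}(Q,v)$.
This vector vanishes if $(i,a)$ refutes $v$.
For all other pairs, $P_{ia}\ge1/(2|S|)$.
By \eqref{D-finite}, $D(P)\le Cq^2$.
Taking $q=x^{-1/2}/2$, we obtain $\Phi(x)\ge c\sqrt x$, so $\alpha\ge1/2$.

It remains to show that $\alpha=0$ if the structure is separable and all values are testable.
Let $v$ be testable and $q=P(\mu\neq v)>0$.
By compactness, the maximum of $\|b_{ia}(Q,v)\|$ over the refuting pairs is at least $c$ for all $Q$ concentrated on $\{\mu\ne v\}$.
Hence some refuting pair satisfies $\|b_{ia}(P,v)\|\ge cq$.
For this pair, $P_{ia}\le q$.
As $\|\bmu-v\|\le2q$, we get $\|b_{ia}(P,\bmu)\|\ge cq-2q^2$.
Together with \eqref{D-finite} and $V(P)\le2q$, this proves that
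\begin{equation}
\label{local}
D(P)\ge cV(P)\quad\text{if $v$ is testable and $P(\mu\ne v)$ is small enough.}
\end{equation}
On the other hand, in a separable structure, compactness gives for every $q_0>0$
\begin{equation}
\label{global}
\inf\{D(P):P(\mu\neq v)\ge q_0\text{ for all }v\in\mu(S)\}>0.
\end{equation}
Relations \eqref{local} and \eqref{global} imply $V\le CD$, so $\alpha=0$.

\medskip
2) Identify $\mu$ with its first component, which changes $V$ and $D$ only by a factor of $2$.
Let the structure be separable.
We use the dual form of separability \citep[cf.][]{DS99,Ostrovsky12}.

Take a number $u\notin\mu(S)$.
No distribution $Q$ satisfies $b_{ia}(Q,u)=0$ for all $(i,a)$, since it would have mean $u$ and $D(Q)=0$, which forces $\mu=u$ $Q$-a.s.
So zero lies outside the convex hull of the vectors $((\mu(s)-u)\I(s^i=a))_{i,a}$, $s\in S$.
By the separation theorem, there is a function $F(s)=\sum_iF_i(s^i)$ with $F(s)(\mu(s)-u)>0$ on $S$.
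We may assume that $|F|\ge1$.
The same $F$ works for all $u$ in a connected component of $\R\setminus\mu(S)$.
Fix one such function for each of the finitely many components.

Given $P$, take $F$ for a component whose closure contains $\bmu$. Then
\[
V(P)\le\E_P|\mu-\bmu|\le\E_P[F(\mu-\bmu)]=\sum_i\E_P[F_i(s^i)(\hmu_i-\bmu)]\le C\sqrt{D(P)}.
\]
Consequently, $\Phi(x)\le C\sqrt x$, and $\alpha\in\{0,1/2\}$ by the first claim.

Now let $\mu$ also be injective, and suppose that testability of $v=\mu(s_*)$ fails for some $Q$.
The refuting pairs are those with $a\ne s_*^i$, and $b_{ia}(Q,v)=0$ for all of them.
Hence $b_{ia}(Q,v)=\bmu(Q)-v$ for $a=s_*^i$, and every additive function $F$ satisfies
\[
\E_Q[F(\mu-v)]=\sum_{i,a}F_i(a)b_{ia}(Q,v)=F(s_*)(\bmu(Q)-v).
\]
For the functions $F$ of the two components adjacent to $v$, the left-hand side is positive, while the values $F(s_*)$ have opposite signs.
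This is a contradiction, so all values are testable.

\medskip
3) Let $S=\{1,2,3\}\times\{1,2\}$, so that agent 1 observes the row of a table and agent 2 observes the column.
Place the origin at the center of $\simp^3$, put $y=(1,-1,0)/10$ and $z=(1,0,-1)/10$, and define $\mu$ by the table
\[
\begin{pmatrix} y&-y\\ z&-z\\ 0&y+z\end{pmatrix}.
\]
The segments spanned by any two different rows meet only at $0$.

Let us check separability.
Suppose $D(P)=0$.
If two rows have positive mass, then $\bmu=0$.
The condition on the first column gives $P(1,1)=P(2,1)=0$, and then the conditions on the first two rows give $P(1,2)=P(2,2)=0$, a contradiction.
So $P$ is concentrated on one row.
Then the column determines the state, and $D(P)=0$ implies $V(P)=0$.

Every value $v=\mu(s)\neq0$ is testable.
Indeed, the two rows not containing $s$ refute $v$, and their segments do not contain $v$.
So a distribution $Q$ violating the definition must vanish on them.
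It is then concentrated on the other state in the row of $s$.
The column of that state refutes $v$ and has $b_{ia}(Q,v)\ne0$.

It remains to consider $P$ with small $q=1-P(3,1)>0$.
Here $V(P)\asymp q$ and $\bmu=O(q)$.
We claim that $D(P)\ge cq^3$, and we may assume that $D(P)\le q^3$.
The first two rows and the second column each have mass at most $q$.
So \eqref{D-finite} gives $b_{ia}(P,\bmu)=O(q^2)$, and hence $b_{ia}(P,0)=O(q^2)$, for these three signals.
Explicitly, the vectors
\begin{gather*}
(P(1,1)-P(1,2))y,\qquad(P(2,1)-P(2,2))z,\\
(P(3,2)-P(1,2))y+(P(3,2)-P(2,2))z
\end{gather*}
are $O(q^2)$.
Thus each of the five states other than $(3,1)$ has mass $q/5+O(q^2)$, and $\bmu=q(y+z)/5+O(q^2)$.
The conditional mean in the first row is a multiple of $y$, so its distance from $\bmu$ is at least $cq$.
This row contributes at least $cq^3$ to $D(P)$, as claimed.
Together with \eqref{local} and \eqref{global}, we obtain $D\ge cV^3$ for all $P$, and therefore $\Phi(x)\le Cx^{2/3}$.

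Conversely, give each of the five states the mass $q/5$, where $q\le1/2$.
The conditional means in the first two rows and the second column are within $O(q)$ of $\bmu$, and these signals have mass $O(q)$.
The conditional means in the third row and the first column are within $O(q^2)$ of $\bmu$.
Hence $D\le Cq^3$, while $V\ge cq$.
The choice $q=x^{-1/3}/2$ gives $\Phi(x)\ge cx^{2/3}$.
\end{proof}

\begin{remark}
Consider the structure $\mu^1=g(\sum_i\ell_i(s^i))$ from Remark~\ref{examples}, with finite signal sets and a strictly increasing $g$, and let $\kappa_\infty<\infty$.
If the sums $\sum_i\ell_i(s^i)$ are different in different states, then $\alpha=0$.
By Theorem~\ref{th2}, the conclusion $\Err_\infty<\infty$ of \cite{BSZ24} can then be guaranteed without an agent who knows $\mu(s_t)$.
This parallels the generic existence of fully revealing equilibria \citep{Radner79}.
In contrast, if $S=\{0,1\}^2$ and $\mu^1=g(s^1+s^2)$, no signal refutes the value $\mu(0,1)=\mu(1,0)$, and $\alpha=1/2$.
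\end{remark}

\section{Extension: rates for an unknown information structure}
\label{sec:extended}

The strategies in Theorem~\ref{th2} are tuned to the information structure, whereas those in Theorem~\ref{th1} come with no rate.
For finite structures, a single strategy achieves the optimal power of $T$ without such tuning.

Label the signals by positive integers.
Consider all triples $(S',x,\mu')$, where $S'$ is a finite subset of $\mathbb N^{K'}$ for some $K'$, $x$ is a positive integer, and $\mu'\colon S'\to\simp^N$ has components which are positive multiples of $1/x$.
Let $V'$, $D'$, $\Phi'$ be the characteristics of $(S',\mu')$.
For each triple, fix $K'$ rules given by Lemma~\ref{rules} with $\beta=1+\Phi'(x)$ and $\delta=1/x$, and extend them arbitrarily to the remaining signals.
(The lemma does not need $\mu'$ to be non-constant.)

The strategy $\sigma^*$ opens an account for each of these rules and gives it the share $\gamma(S')x^{-N|S'|-2}$ of the agent's initial wealth.
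For given $S'$ and $x$, there are at most $x^{N|S'|}$ functions $\mu'$.
So the numbers $\gamma(S')>0$ can be chosen to make the sum of all the shares at most $1/2$.
The rest is kept in cash.
This strategy depends only on $N$.

\begin{theorem}
Suppose $\kappa_T=O(\ln T)$ and all informed agents use $\sigma^*$.
Then, for every finite information structure and in every play, they survive and
\[
\Err_T=O\bigl(T^\alpha(\ln T)^{1-\alpha}\bigr)\ \as,
\]
where $\alpha$ is the exponent from Theorem~\ref{th3}.
\end{theorem}

\begin{proof}
Survival is ensured by the cash holdings.
For an integer $x\ge\max(N,2/\epsilon)$, round the components of $\mu$ up or down to multiples of $1/x$, preserving their sum.
This gives a triple $(S,x,\mu')$ with
\[
\|\mu-\mu'\|^2\le\frac N{x^2}\le\frac1x,\qquad \mu^n\le\Bigl(1+\frac2{\epsilon x}\Bigr)\mu'^n.
\]
For fixed $P$, both $\sqrt V$ and $\sqrt D$ are seminorms of $\mu$ bounded by $\sup_s\|\mu(s)\|$.
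Hence $V'\le2V+2/x$ and $D\le2D'+2/x$, which implies $\Phi'(x)\le6\Phi(x)+2$.
Replacing $\mu'$ by $\mu$ increases the left-hand side of \eqref{key} for the rules of this triple by at most $C/x$, where $C$ does not depend on $x$.
So these rules satisfy \eqref{key} for the true structure with $\beta=6\Phi(x)+3$ and $\delta=(C+1)/x$.

Let $Z^x$ be the supermartingale from Lemma~\ref{super} for the corresponding accounts.
Their initial wealth gives $\ln Z_0^x=O(\ln x)$.
By the maximal inequality for positive supermartingales, $\P(\sup_TZ_T^x\ge x^2Z_0^x)\le x^{-2}$.
The Borel--Cantelli lemma and \eqref{error-bound} show that, almost surely, for all sufficiently large $x$ and all $T$,
\[
\Err_T\le C'(1+\Phi(x))\Bigl(\ln x+\frac Tx+\kappa_T\Bigr)
\]
with a constant $C'$ that does not depend on $x$ or $T$.
Taking $x=\lceil T/\ln T\rceil$ and using $\Phi(x)\asymp x^\alpha$ completes the proof.
\end{proof}

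\end{document}
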